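# An Optimal Separation Between Abelian and Non-Abelian Finite Group VSAs

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite group vector symbolic architectures (VSAs) extend binary hyperdimensional computing (HDC) by drawing the entries of a hypervector from a finite group. Yu, Zhang, Zhang and De Sa classified these VSAs by characters, and found one similarity matrix that a non-Abelian group expresses and no Abelian group does. We determine how large this advantage can be. We measure it by the *contrast*: the largest t for which a simpler VSA can express tM + (1−t)I in place of M. We first sharpen the classification with an exact formula for the contrast of every finite group VSA, and with a criterion for the product property that corrects the original one. We then prove that, over n×n matrices expressed by finite groups, the worst-case contrast of both binary HDC and the unit-cycle VSA is Θ(1/log n). Up to a constant, no VSA can be further from binary HDC. Finally, we show that an extreme correlation matrix of rank at least three can be expressed, or even approximated arbitrarily well, by finite group VSAs exactly when it comes from a root system.

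## 1 Introduction

A VSA stores objects as long vectors of symbols and compares them by averaging a similarity function over the coordinates. Binary HDC uses the symbols ±1 [Kanerva, 2009], and the unit-cycle VSA uses complex numbers of modulus one [Plate, 1994].

Yu et al. [2022] proposed comparing VSAs by the similarity matrices they can express, and introduced finite group VSAs. Their main result, Theorem 6.1, identifies the possible similarity functions as mixtures of irreducible characters. They also showed that the unit-cycle VSA expresses everything that a finite Abelian group does. A 60×60 example, verified numerically, shows that a non-Abelian group can express more.

These results leave the size of the advantage open. Binary HDC might, for instance, imitate every finite group VSA once all similarities between different objects are divided by ten. They also do not say whether finite groups, taken together, approximate every correlation matrix.

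We settle both questions. Our contributions are the following:

- We strengthen the character theorem with an exact formula for how well binary HDC and the unit-cycle VSA can imitate a given finite group VSA. We also determine exactly when the product property holds (Theorem 4.2).
- Our main result is that the loss in this imitation is unbounded. Its worst-case order on n objects is exactly log n (Theorem 5.1).
- We classify the extreme correlation matrices within reach of finite groups (Theorem 5.3). Six objects are necessary and sufficient both to separate finite groups from the unit-cycle VSA and to defeat all finite groups at once.

## 2 Related Work

**Non-commutative VSAs.** The closest work is Yu et al. [2022], whose definitions we use. Yeung et al. [2024] study hypervectors with unitary matrices as entries, a continuous symbol set. We know of no earlier unbounded separation between Abelian and non-Abelian finite groups.

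**Grothendieck inequalities.** Every n×n correlation matrix has binary contrast Ω(1/log n) [Nemirovski et al., 1999; Megretski, 2001; Charikar and Wirth, 2004]. Alon et al. [2006] proved this order optimal using general unit vectors, and we borrow their device of repeating each vector many times. Our task is to attain the same order inside a finite group. By Theorem 5.3, general Gram matrices are not available there.

**Moments of unitaries.** Clifford algebras realize every real correlation matrix by unitaries, and extreme correlations force the Clifford relations [Tsirelson, 1987; Dykema and Juschenko, 2011; Prakash and Varvitsiotis, 2017]. Dykema and Juschenko also showed that commuting unitaries suffice for real matrices of size five but not six. We add the requirement that the unitaries generate a finite group.

**Finite linear groups.** Breuillard and Pisier [2017] and Green [2020] bound matrix coefficients of finite groups from above. We need a bound from below that holds for every coefficient. The last step in the proof of Theorem 5.3 follows the method of Nikolov et al. [2018], who showed that a connected Lie group approximable by finite groups is Abelian.

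## 3 Background on Group VSAs

**Characters.** We write binding as multiplication. For an irreducible character χ of a finite group G, put φ_χ = χ/χ(1). By the first part of Theorem 6.1 of Yu et al. [2022], the finite group VSAs on G are given by

$$S(g,h)=\sum_\chi w_\chi\,\varphi_\chi(g^{-1}h).\tag{1}$$

Here w is a probability vector that vanishes on the trivial character and gives equal weight to complex-conjugate characters. We write S_χ(g,h) = Re φ_χ(g⁻¹h) for the VSA built from a single nontrivial χ.

**Expressible matrices.** Hypervectors lie in G^D, and their similarity is the average of S over the D coordinates. A VSA *expresses* M if M is a limit of similarity matrices of hypervectors, with D arbitrary. The expressible n×n matrices therefore form the convex hull of the matrices (S(g_i,g_j)) with g₁,…,g_n ∈ G.

The same description holds for the unit-cycle VSA, where S(z,z′) = Re(z̄z′). Every expressible matrix is a *correlation matrix*: real, positive semidefinite, with unit diagonal. Independent uniform symbols show that I is always expressible.

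**Product property.** Let Aut(G,S) be the group of automorphisms of G that preserve S, and let α be uniform in it. The VSA has the *product property* if, for all x₁, x₂, y₁, y₂,

$$\mathbb E\,S(x_1\alpha(x_2),y_1\alpha(y_2))=\mathbb E\,S(\alpha(x_1)x_2,\alpha(y_1)y_2)=S(x_1,y_1)S(x_2,y_2).$$

**Norms.** For a function f on a finite set, ‖f‖₂² is the average of |f|² and ‖f‖_∞ is the maximum of |f|.

## 4 Contrast and the Characters of a VSA

A VSA that cannot express M may still express a fainter copy of it.

**Definition 1.** For a correlation matrix M, the *contrast* t_bin(M) is the largest t ∈ [0,1] such that binary HDC expresses tM + (1−t)I. Define t_cyc(M) in the same way for the unit-cycle VSA. The contrasts t_bin(G,S) and t_cyc(G,S) are the infima over all matrices, of all sizes, that (G,S) expresses.

By convexity, every smaller t ≥ 0 is attainable too. Clearly t_bin ≤ t_cyc. Our tool for bounding contrast from above is that high contrast requires a flat vector in the column space.

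**Lemma 4.1.** *Let K be an N×N correlation matrix. Suppose that ‖f‖₂² ≤ κ‖f‖_∞² for every f in its real column space. Let K⁽ᴿ⁾ be the NR×NR matrix obtained by listing each object R times. Then*

$$t_{\rm cyc}(K^{(R)})\le 2\kappa\big(1+\sqrt{N/R}\big)^2.$$

On a whole group, symmetry turns this principle into an equality. For f: G → ℂ, let f_χ be its orthogonal projection onto the span of the matrix entries of a representation with character χ. The *spectrum* of f is the vector

$$w^f_\chi=\tfrac12\big(\|f_\chi\|_2^2+\|f_{\bar\chi}\|_2^2\big),$$

indexed by all irreducible characters, including the trivial one.

**Theorem 4.2.** *Let (G,S) be a finite group VSA with weights w.*

*(a) We have*

$$t_{\rm cyc}(G,S)=\max\big\{t:\ tw\in\operatorname{conv}\{w^f:\ f\colon G\to\mathbb C,\ \|f\|_\infty\le1\}\big\}.$$

*In particular, t_cyc(G,S_χ) is the maximum of ‖f‖₂²/‖f‖_∞² over nonzero f in the span of the matrix entries of χ and χ̄. Both formulas hold for t_bin when f is restricted to be real.*

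*(b) The product property holds if and only if the support of w is a single orbit of Aut(G,S). In particular, S_χ has it if and only if χ∘α = χ̄ for some automorphism α of G.*

Part (a) shows that many non-Abelian groups bring no gain over the unit-cycle VSA, and that a large gain requires a large group.

**Statement 4.1.** *Every finite group VSA satisfies t_bin(G,S) ≥ 1/(4 ln(2|G|)). If each character in the support of w is induced from a one-dimensional character of a subgroup, then t_cyc(G,S) = 1.*

The second hypothesis is automatic for supersolvable groups, including all Abelian, nilpotent and dihedral groups [Serre, 1977, §8.5].

The last assertion of Theorem 6.1 in Yu et al. [2022] is that every S_χ has the product property. Part (b) confirms this for real characters and for Abelian groups. In general, the extra condition is needed.

**Statement 4.2.** *The non-Abelian group of order 21 has an irreducible character χ for which S_χ lacks the product property.*

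## 5 The Reach of Non-Abelian Finite Groups

### 5.1 Clifford VSA

Theorem 4.2 tells us to look for a representation with no flat matrix coefficient. The real Clifford group [Nebe et al., 2001] has one.

Let d = 2^m and index the standard basis of ℝ^d by 𝔽₂^m. For a, b ∈ 𝔽₂^m, put X^a e_x = e_{x+a} and Z^b e_x = (−1)^{b·x}e_x. The matrices ±X^aZ^b form a group P_m of order 2d². The d² matrices X^aZ^b are an orthonormal basis of ℝ^{d×d} for the inner product ⟨A,B⟩ = tr(AᵀB)/d.

**Definition 2.** The *Clifford VSA* has as its symbol group the normalizer G_m of P_m in O(d). Its similarity is S(g,h) = ⟨g,h⟩.

Since P_m spans all matrices, its centralizer in O(d) is {±I}. It has 2m generators, so |G_m| ≤ 2(2d²)^{2m}. The spanning property also makes the trace an irreducible real character. Thus this is a finite group VSA, and it has the product property by Theorem 4.2(b).

**Theorem 5.1 (main result).** *For every m ≥ 7, the Clifford VSA on G_m expresses a matrix M of size 2^{14m+2} with*

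$$t_{\rm cyc}(M)\le 448/m.$$

*Moreover, there are absolute constants c, C > 0 such that, for every n ≥ 2,*

$$\frac{c}{\log n}\ \le\ \inf_M t_{\rm bin}(M)\ \le\ \inf_M t_{\rm cyc}(M)\ \le\ \frac{C}{\log n},$$

*where M ranges over the n×n matrices expressed by finite group VSAs.*

The leftmost inequality is the known Grothendieck bound. It holds for all correlation matrices, so no choice of symbols, finite or continuous, can improve the order of the separation.

Our matrix contains repeated objects, but this is inessential. The matrix (M+I)/2 is also expressible, its off-diagonal entries lie in [−½,½], and its contrast is at most twice that of M.

The core of the proof is a tail bound that holds for every matrix coefficient.

**Lemma 5.2.** *Let m ≥ 7, and let L be the largest power of two with 7L ≤ m. If ⟨A,A⟩ = 1 and g is uniform in G_m, then*

$$\Pr\big[\operatorname{tr}(A^{T}g)\ge\sqrt L\,\big]\ge 2/d^2 .$$

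The coefficient tr(Aᵀg) has mean square one, so the lemma says that it is far from flat. The reason is that (g+g′)/√2 is again a symbol for about half of the pairs g, g′ in a coset of P_m. Two symbols where the coefficient is at least u then give one where it is at least √2·u. The argument is in the spirit of Pólya's [1923] characterization of the Gaussian law.

The size of the probability matters as well. Because it is only polynomially small in d, polynomially many symbols detect a peak of every coefficient, which gives the sharp order log n.

### 5.2 Root systems and the limits of finite groups

Finite groups attain the largest possible separation, yet they do not approximate every correlation matrix. Correlation matrices of rank at most two are Gram matrices of points on a circle, so cyclic groups approximate them. The next theorem decides all remaining extreme points.

**Theorem 5.3.** *Let M be an extreme point of the set of n×n correlation matrices, of rank r ≥ 3. Write it as the Gram matrix of unit vectors x₁,…,x_n spanning ℝ^r. The following are equivalent:*

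1. *Some finite group VSA expresses M.*
2. *M is a limit of matrices expressed by finite group VSAs, where the group and the similarity function may vary.*
3. *The reflections I − 2x_ix_iᵀ generate a finite group.*

*The unit-cycle VSA expresses no such M, whether or not these conditions hold.*

Condition 3 says that the x_i are normalized roots of a finite root system, not necessarily crystallographic.

**Statement 5.1.** *For n ≤ 5, every n×n correlation matrix is expressed by the unit-cycle VSA and is a limit of matrices expressed by cyclic groups. For n = 6, consider the following vectors in ℝ³.*

*(a) The Gram matrix of the vectors (e_i ± e_j)/√2, i < j, is expressed by a finite group VSA but not by the unit-cycle VSA.*

*(b) The Gram matrix of e₁, e₂, e₃ and the vectors (3e_i + 4e_j)/5, i < j, lies at positive distance from the set of all matrices expressed by finite group VSAs.*

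The case n ≤ 5 is due to Dykema and Juschenko [2011]. It shows that both examples are as small as possible.

## 6 Conclusion

How well an Abelian VSA can imitate a finite group VSA is governed by the flatness of matrix coefficients. In the worst case the imitation loses a factor of order log n, as much as it loses on arbitrary correlation matrices. Finiteness is still a real restriction, since among extreme matrices of rank at least three it leaves only root systems.

Theorem 5.1 is asymptotic. Its constants are large, and we make no claim about accuracy on learning benchmarks. It is sharp in the number of objects, but the dependence on the group order remains open: our bounds place the contrast of the Clifford VSA between constant multiples of 1/m² and 1/m.

## Appendix A. Proofs of the Lemmas, Statements and Theorems

### Lemma 4.1 (high contrast requires a flat vector)

*Proof.* Suppose that the unit-cycle VSA expresses tK⁽ᴿ⁾ + (1−t)I. Then there are random numbers z_{x,a} of modulus one, for x ≤ N and a ≤ R, such that the entries of this matrix are 𝔼 Re(z̄_{x,a}z_{y,b}). Put F(x) = R⁻¹Σ_a z_{x,a}. Then ‖F‖_∞ ≤ 1 and

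$$\mathbb E\operatorname{Re}\big(\overline{F(x)}F(y)\big)=tK_{xy}+\frac{1-t}{R}\,\mathbf 1[x=y].\tag{2}$$

Consequently, every real orthogonal projection Q satisfies

$$\mathbb E\sum_x|(QF)(x)|^2=t\operatorname{tr}(QK)+\frac{1-t}{R}\operatorname{tr}Q .$$

Let Π be the projection onto the column space of K. Taking Q = Π gives 𝔼‖ΠF‖₂² ≥ t. Taking Q = I − Π gives 𝔼‖F − ΠF‖_∞² ≤ N/R. By Minkowski's inequality,

$$\mathbb E\|\Pi F\|_\infty^2\le\big(1+\sqrt{N/R}\big)^2 .$$

The hypothesis, applied to the real and imaginary parts of ΠF, gives ‖ΠF‖₂² ≤ 2κ‖ΠF‖_∞². Taking expectations finishes the proof. ∎

### Theorem 4.2 (contrast formula and product property)

*Proof of (a).* If ρ has irreducible character χ and b is uniform in G, Schur's lemma gives

$$\mathbb E_b\,\rho(b^{-1}ub)=\varphi_\chi(u)I.\tag{3}$$

Let a and b be independent and uniform in G. Then y = agb is uniform and independent of b, and ahb = y·b⁻¹g⁻¹hb. By (3), averaging f_χ(y·b⁻¹g⁻¹hb) over b gives f_χ(y)φ_χ(g⁻¹h). The components f_χ are orthogonal and sum to f, so

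$$\mathbb E_{a,b}\operatorname{Re}\big(\overline{f(agb)}\,f(ahb)\big)=\sum_\chi w^f_\chi\,\varphi_\chi(g^{-1}h).\tag{4}$$

Suppose first that tw = 𝔼w^f for a random f with ‖f‖_∞ ≤ 1. Fix g₁,…,g_n, and draw f, a, b independently. Given these, choose independent z_i of modulus one with means f(ag_ib). If f is real, choose z_i ∈ {±1}.

By (4), 𝔼 Re(z̄_iz_j) = tS(g_i,g_j) for i ≠ j, while the diagonal entries are 1. So the matrix (S(g_i,g_j)) has contrast at least t. By convexity, so does every matrix that (G,S) expresses.

Conversely, let t be the contrast of (G,S). Take K = (S(g,h)), indexed by all of G. Each K⁽ᴿ⁾ is expressed by (G,S), so the construction in Lemma 4.1 gives a random F with ‖F‖_∞ ≤ 1 that satisfies (2). In the binary case F is real. The right side of (2) is invariant under left and right translation, so (4) yields

$$\sum_\chi \mathbb E\,w^F_\chi\,\varphi_\chi(u)=t\sum_\chi w_\chi\varphi_\chi(u)+\frac{1-t}{R}\mathbf 1[u=1].$$

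Characters are linearly independent, so 𝔼w^F → tw as R → ∞. The convex hull in the statement is compact and therefore contains tw.

Finally, take S = S_χ. Spectra are nonnegative, so every f used to represent tw has components only at χ and χ̄. For such f we have w^f = ‖f‖₂²·w. This gives the second formula.

*Proof of (b).* Put s(g) = S(1,g), a class function. With g = x₁⁻¹y₁ and h = y₂x₂⁻¹, the two expectations in the product property are 𝔼s(gα(h)) and 𝔼s(hα(g)). The right side is s(g)s(h). So the property is equivalent to

$$\mathbb E\,s(g\alpha(h))=s(g)s(h)\quad\text{for all }g,h.\tag{5}$$

Let ψ_χ be the average of the normalized characters in the Aut(G,S)-orbit of χ. Inner automorphisms preserve S, so following α by a uniformly random conjugation does not change its law. By (3),

$$\mathbb E\,\varphi_\chi(g\alpha(h))=\varphi_\chi(g)\psi_\chi(h).$$

By linear independence in the variable g, (5) holds exactly when ψ_χ = s for every χ in the support of w. This forces the support to be one orbit. Conversely, w is constant on orbits, so if its support is one orbit then ψ_χ = s for every χ in it.

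For S_χ the support is {χ, χ̄}, and any automorphism taking χ to χ̄ preserves S_χ. This gives the last assertion. ∎

### Statement 4.1 (general lower bounds)

*Proof.* By convexity it suffices to treat S = S_χ. Let Y be a real centered Gaussian vector on G with covariance S. Almost surely Y lies in the column space of S, and hence in the span of the matrix entries of χ and χ̄.

We have 𝔼‖Y‖₂² = 1. Since 𝔼exp(Y(g)²/4) = √2, Jensen's inequality gives 𝔼‖Y‖_∞² ≤ 4 ln(√2·|G|). Theorem 4.2(a) gives ‖Y‖₂² ≤ t_bin(G,S)‖Y‖_∞². Taking expectations proves the first claim.

If χ is induced from a one-dimensional character, it has a representation in which each column of each matrix has exactly one nonzero entry, of modulus one. Let f(g) be the sum of the first column. Then |f| ≡ 1, and Theorem 4.2(a) gives t_cyc = 1. ∎

### Statement 4.2 (a character without the product property)

*Proof.* Let G = ⟨a, b | a⁷ = b³ = 1, bab⁻¹ = a²⟩. Define the one-dimensional character χ by χ(a) = 1 and χ(b) = e^{2πi/3}.

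Every automorphism α preserves ⟨a⟩, and α(b) must act on this subgroup by squaring. Hence α(b) ∈ ⟨a⟩b and χ(α(b)) = χ(b). Take x₁ = x₂ = 1 and y₁ = y₂ = b. The expectations in the product property equal cos(4π/3) = −1/2, whereas the product of similarities is 1/4. ∎

### Lemma 5.2 (every Clifford coefficient has peaks)

*Proof.* Write f(g) = tr(Aᵀg) = d⟨A,g⟩ and p(u) = Pr[f(g) ≥ u].

**Step 1: two identities.** For each g ∈ G_m, the matrices gX^aZ^b form an orthonormal basis. Parseval's identity gives

$$\mathbb E_{z\in P_m}f(gz)^2=\langle A,A\rangle=1.\tag{6}$$

In particular 𝔼f² = 1.

Call z ∈ P_m *skew* if z² = −I. Since (X^aZ^b)² = (−1)^{a·b}I, the fraction of skew elements is q = (1 − 1/d)/2, which lies in [3/8, 1/2].

For skew z we have zᵀ = −z, so r_z = (I+z)/√2 is orthogonal. Every y ∈ P_m commutes or anticommutes with z. In the first case r_z y r_zᵀ = y, and in the second r_z y r_zᵀ = zy. Thus r_z ∈ G_m. By linearity,

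$$f(gr_z)=\frac{f(g)+f(gz)}{\sqrt2}.\tag{7}$$

**Step 2: a starting point.** Let μ = 𝔼f⁴ and fix a skew z. Then −z is also skew, and each of gz, gr_z and gr_{−z} is uniform in G_m. Raise (7) to the fourth power and average over g and over the sign of z. This gives

$$\mu=\tfrac14\big(2\mu+6\,\mathbb E_g f(g)^2f(gz)^2\big),\qquad\text{so}\qquad \mu=3\,\mathbb E_g f(g)^2f(gz)^2 .$$

Sum over the skew z, add the nonnegative terms for the other z, and use (6). We obtain qμ ≤ 3, so μ ≤ 8.

The Paley–Zygmund inequality now gives Pr[f² ≥ 1/2] ≥ 1/(4μ) ≥ 1/32. Since −I ∈ G_m, the law of f is symmetric. Hence

$$p(1/\sqrt2)\ge 1/64.\tag{8}$$

**Step 3: dense sets contain many skew pairs.** Let B ⊆ P_m have density β, and let y, z be independent and uniform in P_m. We claim that

$$\Pr[y\in B,\ yz\in B,\ z\text{ skew}]\ge\tfrac12(\beta^2-\beta/d).\tag{9}$$

The elements y = ±X^aZ^b and yz = ±X^{a′}Z^{b′} are independent and uniform. The indicator that z is skew equals (1 − H_{(a,b),(a′,b′)})/2, where

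$$H_{(a,b),(a',b')}=(-1)^{(a+a')\cdot(b+b')}=(-1)^{a\cdot b}\,(-1)^{a\cdot b'+a'\cdot b}\,(-1)^{a'\cdot b'}.$$

The middle factor is a character table of 𝔽₂^{2m}. So H is a d²×d² Hadamard matrix, with operator norm d.

Let v(a,b) ∈ {0, ½, 1} be the fraction of the two elements ±X^aZ^b that lie in B. Then Σv² ≤ Σv = βd². The probability in (9) equals ½(β² − vᵀHv/d⁴), and vᵀHv ≤ βd³. This proves (9), which is an instance of the standard Hadamard discrepancy bound (Lindsey's lemma).

**Step 4: doubling.** Let g be uniform in G_m and independent of y and z. Apply (9) to B_g = {y : f(gy) ≥ u}, whose expected density is p(u). By Jensen's inequality,

$$\Pr[f(gy)\ge u,\ f(gyz)\ge u,\ z\text{ skew}]\ge\tfrac12\big(p(u)^2-p(u)/d\big).$$

On this event, (7) gives f(gyr_z) ≥ √2·u. For each fixed skew z, the element gyr_z is uniform in G_m. The event therefore has probability at most q·p(√2u) ≤ p(√2u)/2. We conclude that

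$$p(\sqrt2\,u)\ge p(u)^2-p(u)/d.\tag{10}$$

In particular, p(√2u) ≥ p(u)²/2 whenever p(u) ≥ 2/d.

**Step 5: iteration.** Let u_j = 2^{(j−1)/2}, and consider the bound

$$p(u_j)\ge 2\cdot2^{-7\cdot2^j}.$$

It holds for j = 0 by (8). If it holds for j and 7·2^j ≤ m, then p(u_j) ≥ 2/d, and (10) gives it for j+1. It therefore holds at the index j with 2^{j−1} = L. There u_j = √L, and so p(√L) ≥ 2·2^{−14L} ≥ 2/d². ∎

### Theorem 5.1 (the optimal separation)

*Proof.* Let L be as in Lemma 5.2, so that L ≥ 1 and L > m/14.

**A short list of symbols.** The unit sphere of (ℝ^{d×d}, ⟨·,·⟩) has a net of radius 1/(2d) with at most (1+4d)^{d²} points, by the usual volume bound. Draw d⁵ independent uniform elements g_i of G_m. By Lemma 5.2, the probability that some net point A has tr(Aᵀg_i) < √L for every i is at most

$$(1+4d)^{d^2}\,(1-2/d^2)^{d^5}\le\exp\big(d^2\ln(1+4d)-2d^3\big)<1.$$

Fix a choice for which this does not happen. Moving A by at most 1/(2d) changes tr(Aᵀg) = d⟨A,g⟩ by at most 1/2. Hence every A with ⟨A,A⟩ = 1 satisfies

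$$\max_i\operatorname{tr}(A^Tg_i)\ge\sqrt L-\tfrac12\ge\tfrac12\sqrt L.\tag{11}$$

**The matrix.** List the N = 2d⁷ symbols g_iz, for i ≤ d⁵ and z ∈ P_m, with multiplicity. Let K be their similarity matrix. Every vector f in its real column space has the form x ↦ tr(Aᵀx) on this list, for some real A.

The list consists of full cosets, so (6) gives ‖f‖₂² = ⟨A,A⟩. By (11), ‖f‖_∞² ≥ (L/4)⟨A,A⟩. Lemma 4.1 therefore applies with κ = 4/L.

Take R = N and M = K⁽ᴺ⁾. This is a similarity matrix of symbols of G_m, of size N² = 2^{14m+2}, and

$$t_{\rm cyc}(M)\le 2\cdot\frac4L\cdot4=\frac{32}{L}<\frac{448}{m}.$$

**All sizes.** For n ≥ 2¹⁰⁰, take the largest m with 2^{14m+2} ≤ n. Then m ≥ 7 and log₂n < 14m + 16 ≤ 17m. Pad the list with arbitrary symbols up to length n. Principal submatrices of expressible matrices are expressible, so padding cannot raise the contrast. This gives t_cyc ≤ 7616/log₂n. For 2 ≤ n < 2¹⁰⁰ the same bound is trivial.

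**The matching bound.** We use the following inequality [Charikar and Wirth, 2004]. There is an absolute constant C₀ such that, for n ≥ 2, every real symmetric n×n matrix W with zero diagonal and every correlation matrix M satisfy

$$\operatorname{tr}(WM)\le C_0\log n\,\max_{x\in\{\pm1\}^n}x^TWx .$$

Enlarge C₀ so that t = 1/(C₀ log n) ≤ 1 for all n ≥ 2. Suppose that tM + (1−t)I lies outside the convex hull of the matrices xxᵀ. All these matrices have unit diagonal, so some symmetric W with zero diagonal separates them: t·tr(WM) > max_x xᵀWx. This contradicts the inequality. Hence t_bin(M) ≥ t. ∎

### Theorem 5.3 (extreme matrices and root systems)

We use two published results.

- **Eaton and Perlman [1977].** Suppose that the closed subgroup of O(r) generated by a set of reflections is infinite and irreducible. Then it equals O(r).
- **Nikolov and Segal [2012, Theorem 1.2], for two generators.** There is an absolute constant k with the following property. If H = ⟨a,b⟩ is finite, then each element of its commutator subgroup is a product of at most k commutators [h,y] = h⁻¹y⁻¹hy, with h ∈ H and y ∈ {a^{±1}, b^{±1}}.

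The second result depends on the classification of finite simple groups. It is needed only here and, through this theorem, in Statement 5.1(b).

*Proof.* The matrices x_ix_iᵀ span the symmetric r×r matrices. Otherwise some symmetric Q ≠ 0 has x_iᵀQx_i = 0 for all i. For small ε, M would then be the midpoint of the two distinct correlation matrices (x_iᵀ(I ± εQ)x_j).

Let W be the group generated by the reflections in condition 3. It is irreducible. Indeed, if V were a nonzero proper invariant subspace, each x_i would lie in V or in V^⊥, and the x_ix_iᵀ would not span.

Let Cl_r be the real Clifford algebra with x² = |x|² for x ∈ ℝ^r. Its unit vectors generate Pin(r). This group maps onto O(r) with kernel {±1}, sending each unit vector to its reflection. Its even part Spin(r) is compact, connected and, since r ≥ 3, perfect.

**3 ⇒ 1.** The subgroup G of Pin(r) generated by −1 and the x_i is finite. It acts on Cl_r by left multiplication. Let τ be the normalized trace of this action. Since −1 acts as −I, there is no trivial constituent, so S(g,h) = τ(g⁻¹h) has the form (1). The relations x_i⁻¹ = x_i and x_ix_j + x_jx_i = 2M_ij give S(x_i,x_j) = M_ij.

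**1 ⇒ 2** is immediate.

**2 ⇒ 3.** Hypervectors are themselves elements of a finite group G^D. So there are finite groups G_ν, kernels S_ν on them, and elements g_{i,ν} with S_ν(g_{i,ν},g_{j,ν}) → M_ij. Each S_ν is real and positive semidefinite, has unit diagonal, and is invariant under left and right translation. After translating, assume that g_{1,ν} = 1.

*A limit algebra.* Extend S_ν bilinearly to the group algebra ℝ[G_ν], and let ‖·‖ be the resulting seminorm. Write |a|₁ for the sum of the absolute values of the coefficients of a. Let a ↦ a\* be the linear extension of inversion. Translation invariance gives

$$\|ab\|\le|a|_1\|b\|,\qquad\|ab\|\le\|a\|\,|b|_1,\qquad\|a^*\|=\|a\|.$$

Fix a nonprincipal ultrafilter. Among the sequences (a_ν) with bounded |a_ν|₁, those with ‖a_ν‖ → 0 along the ultrafilter form a two-sided ideal closed under the involution. The quotient 𝒜 is a real algebra with an involution and an inner product, and ‖1‖ = 1.

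The elements g_i = (g_{i,ν}) of 𝒜 have Gram matrix M. Hence x_i ↦ g_i extends to a linear isometry U: ℝ^r → 𝒜.

*The Clifford relations.* The 𝒜-valued quadratic form U(x)\*U(x) − |x|²·1 vanishes at every x_i. By the spanning property it vanishes identically.

Choose an orthonormal basis e₁ = x₁, e₂, …, e_r and put J_i = U(e_i), so that J₁ = 1. Polarization gives J_i\*J_j + J_j\*J_i = 2δ_ij. For i, j ≥ 2 it follows that

$$J_i^*=-J_i,\qquad J_iJ_j+J_jJ_i=-2\delta_{ij}.$$

The second family consists of the defining relations of the even subalgebra of Cl_r in the generators e₁e_i. So there is a unital algebra homomorphism Θ from that subalgebra to 𝒜 with Θ(x₁x) = U(x).

The group Λ = Θ(Spin(r)) lies in a finite-dimensional subalgebra of 𝒜. It is therefore a compact connected Lie group in the topology of ‖·‖. It is perfect and contains −1 ≠ 1, so it is non-Abelian.

*A dense subgroup.* Suppose that W is infinite. By Eaton and Perlman, it is dense in O(r). Its even subgroup, which is the image of ⟨x₁x_i : i ≤ n⟩, is then dense in SO(r).

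A closed subgroup of Spin(r) that maps onto SO(r) has full dimension, and so equals Spin(r). Thus ⟨x₁x_i : i ≤ n⟩ is dense in Spin(r), and Γ = ⟨g₁,…,g_n⟩ is dense in Λ.

*The contradiction.* Let a, b ∈ Γ satisfy ‖a−1‖, ‖b−1‖ < ε. Write them as words in the g_i, and let a_ν, b_ν ∈ G_ν be the same words in the g_{i,ν}. Every element v of the commutator subgroup of ⟨a,b⟩ is represented by elements v_ν of the commutator subgroups of the finite groups ⟨a_ν,b_ν⟩.

The length g ↦ ‖g−1‖ on G_ν is subadditive and invariant under conjugation and inversion. Hence ‖[h,y]−1‖ ≤ 2‖y−1‖. The Nikolov–Segal theorem, followed by passage to the limit, gives ‖v−1‖ ≤ 2kε.

A Lie group has a neighborhood of 1 that contains no nontrivial subgroup. Choose ε so that the closed ball of radius 2kε in Λ is such a neighborhood. Then the commutator subgroup of ⟨a,b⟩ is trivial, so a and b commute.

By density, any two elements of the open ε-ball of Λ commute. This ball generates the connected group Λ, so Λ is Abelian, a contradiction. Hence W is finite.

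**The last assertion.** A matrix expressed by the unit-cycle VSA is a convex combination of correlation matrices of rank at most two. An extreme point of rank at least three is not such a combination. ∎

### Statement 5.1 (six objects)

*Proof.* The spanning property above holds for extreme points of any rank r, and it gives r(r+1)/2 ≤ n. For n ≤ 5, every extreme point therefore has rank at most two and is expressed by the unit-cycle VSA. By convexity, so is every correlation matrix. Rounding phases to roots of unity gives the approximation by cyclic groups.

In both six-vector examples, the matrices xxᵀ span the symmetric 3×3 matrices. This implies extremality. Indeed, a correlation matrix occurring in a convex decomposition of M has its column space inside that of M, so it equals (x_iᵀQx_j) for some symmetric Q. Its unit diagonal then forces Q = I.

In (a), the reflections are signed permutation matrices, so they generate a finite group.

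In (b), the reflections in e₁ and (3e₁+4e₂)/5 compose to a rotation through 2θ, where cos θ = 3/5. The number 2cos 2θ = −14/25 is not an algebraic integer, so this rotation has infinite order.

Theorem 5.3 now gives both claims. ∎
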